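# One Extra Scenario Makes Two-Stage Chance-Constrained Programs with Recovery Quasi-Polynomial in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage chance-constrained linear programs in which at most $p$ of $m$ equally likely scenarios may use a recovery mode. Recovery is always feasible and never costs more than normal operation. The exact problem is NP-hard with one first-stage variable. We show that, for any fixed number of first-stage variables, a solution with at most $p+1$ recoveries that costs no more than the optimum with $p$ can be found in quasi-polynomial time. The time is polynomial if recovery is free, or if $p+\lceil\eta p\rceil$ recoveries are allowed for a fixed $\eta>0$. For an arbitrary number $n$ of first-stage variables, we derive optimality cuts without binary variables. They give the same cost guarantee in polynomial time with $2(n+1)p$ recoveries.

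**Keywords** two-stage stochastic programming · chance constraints · recovery · Benders decomposition · computational complexity

## 1 Introduction

A chance-constrained mathematical program (CCMP) with $m$ equally likely scenarios and risk level $\epsilon$ may give up $p=\lfloor m\epsilon\rfloor$ of them. Luedtke et al. [12] show that choosing these scenarios is NP-hard. Liu, Küçükyavuz and Luedtke [11] introduce the two-stage CCMP with recovery (CCMPR). In this model retained scenarios pay a recourse cost, and the others pay the cost of a relaxed second-stage problem. They give a finitely convergent branch-and-cut algorithm and point to the need for faster methods for the recovery model.

When $m\epsilon$ is fractional, rounding it up instead of down changes the risk by only $1/m$. We ask whether this freedom makes the problem easier. More generally, how many extra scenarios does an efficient algorithm need in order to match the optimal cost?

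Without second-stage costs, Helly's theorem makes the problem polynomial in fixed dimension; see Matoušek [14] and Chan [5]. That argument does not cover an objective to which every scenario contributes. Mount et al. [15] give exact and approximate algorithms for one such objective, least trimmed squares, where the losses are explicit. A recourse function, however, can have exponentially many pieces even in one variable (Murty [16]). Recovery adds a further difficulty, because the amount saved by giving up a scenario need not be convex.

For covering-type problems, Swamy [17] and Xie and Ahmed [18] obtain guarantees that relax both cost and risk. In unrestricted dimension, Arora et al. [1] show that the number of violated linear equations is NP-hard to approximate within any constant factor. With $n$ variables and no costs, removing minimal infeasible subsystems gives a factor $n+1$, and Berman and Karpinski [4] save a logarithmic factor for equations. We are not aware of a polynomial or quasi-polynomial approximation guarantee for the general recovery model.

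In §2 we state the model and its assumptions, and show that some relaxation is needed. Our main result is in §3. For fixed first-stage dimension, input length $L$, and any integer $e\ge1$, we match the optimal cost with $p+e$ recoveries in time
$$L^{O(1+\log(1+p/e))}.$$
The constant in the exponent depends on the dimension. In §4 we treat arbitrary dimension by means of new optimality cuts. We conclude with §5.

## 2 Mathematical Models

### 2.1 Two-Stage Chance-Constrained Programs with Recovery

Let $K=\{1,\dots,m\}$ and $1\le p<m$. For $x\in X\subseteq\mathbb R^n$ and $k\in K$, the normal and recovery costs are
$$f(x,k)=\min\{q_k^\top y: T_kx+W_ky\ge h_k,\ y\ge0\},\tag{1}$$
$$\bar f(x,k)=\min\{\bar q_k^\top \bar y:\bar T_kx+\bar W_k\bar y\ge\bar h_k,\ \bar y\ge0\}.\tag{2}$$
Here $q_k,\bar q_k\ge0$, and an infeasible problem has value $+\infty$. The first-stage cost is $c^\top x$. All data are rational, with total encoding length $L$. We assume throughout:

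- **A:** $X$ is a nonempty polyhedron on which $c^\top x$ is bounded below, and problem (3) below is feasible.
- **B1:** $\bar f(x,k)<+\infty$ for all $x\in X$ and $k\in K$.
- **B2:** $f(x,k)\ge\bar f(x,k)$ for all $x\in X$ and $k\in K$.

Assumptions **(B1)** and **(B2)** are those of [11]. The model without recovery is the case $\bar f\equiv0$.

If the scenarios in $R\subseteq K$ use recovery, then $m$ times the expected cost is the convex function
$$\Phi_R(x)=mc^\top x+\sum_{k\notin R}f(x,k)+\sum_{k\in R}\bar f(x,k).$$
Let $G=\Phi_K$, and call $\Delta_k(x)=f(x,k)-\bar f(x,k)\ge0$ the *saving* of scenario $k$. Then $\Phi_R=G+\sum_{k\notin R}\Delta_k$, so enlarging $R$ never increases $\Phi_R$. The two-stage CCMPR is
$$\mathrm{OPT}=\min_{x\in X}Q_p(x),\qquad\text{where } Q_j(x)=\min_{|R|\le j}\Phi_R(x).\tag{3}$$
We can evaluate $Q_j(x)$ by solving (1) and (2) for every $k$ and sorting the savings.

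### 2.2 The Exact Problem

The following proposition explains why we allow an extra scenario. Its proof uses a folding construction in the spirit of Murty [16] and Ben-Tal and Nemirovski [3].

**Proposition 1** *Problem (3) is NP-hard for $X=[0,1]$ and $c=0$.*

*Proof* Let $t_0=x$ and $t_j=1-|2t_{j-1}-1|$ for $j=1,\dots,\ell$. Let $\Psi(y_0,\dots,y_\ell)$ be a sum of maxima of affine functions. Suppose that $\Psi$ decreases in each $y_j$, $j\ge1$, at a rate between $\alpha_j\ge0$ and $\beta_j$, where
$$\alpha_j\ge\sum_{i>j}2^{i-j}\beta_i.\tag{4}$$
We claim that
$$\Psi(t)=\min\{\Psi(y):y_0=x,\ 0\le y_j\le\min(2y_{j-1},\,2-2y_{j-1}),\ j\ge1\}.$$
Take the last $y_j$ that is below its upper bound, say by $\delta$. Raise it to that bound, and keep all later variables at theirs. Each later $y_i$ moves by at most $2^{i-j}\delta$, so $\Psi$ does not increase. Repeating this step gives $y=t$, which proves the claim. Thus, if $\Psi(t)\ge0$ for all $x$, epigraph variables put it in the form (1).

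Take a 3-SAT instance with $N$ variables, and let $\ell=3N+1$. Represent the two literals of variable $v$ by $t_{3v}$ and $1-t_{3v}$. Define
$$\psi(t)=\sum_{v=1}^N\big(t_{3v+1}-\tfrac14\big)_++\sum_{\text{clauses}}\big(\tfrac78-\text{sum of the literals}\big)_+ .$$
If $\psi(t)=0$, every $t_{3v}$ is within $1/8$ of $\{0,1\}$, and rounding gives a satisfying assignment. Conversely, three steps of the recursion map each of $[0,1/8]$ and $[7/8,1]$ onto $[0,1]$. Hence every satisfying assignment gives an $x$ with $\psi(t)=0$.

Let $\rho=1/30$ and
$$H_i=\rho^i\sum_{j=1}^{i-1}6^{i-j}(1-t_j),\qquad \mu_j=\rho^j-2\sum_{i=j+1}^{\ell}\rho^i6^{i-j}\in[\rho^j/2,\ \rho^j].$$
For each $i=1,\dots,\ell$, create two scenarios with
$$\bar f=H_i,\qquad f=H_i+1\pm\rho^i(2t_{i-1}-1).$$
Add one scenario with $f=\bar f=\sum_j\mu_j(1-t_j)+\kappa\psi(t)$. Here $\kappa>0$ is chosen so that $\kappa\psi$ has slope at most $\rho^\ell/4$ in absolute value in each argument.

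All these functions are nonnegative and satisfy (4). For pair $i$, the rate in $t_j$ is $\rho^i6^{i-j}$ for $j<i-1$, lies in $[4\rho^i,8\rho^i]$ for $j=i-1$, and is zero afterwards. For the last scenario, take $\alpha_j=\rho^j/4$ and $\beta_j=5\rho^j/4$.

Let $p=\ell$. In each pair, one saving is at least 1 and the other is $1-\rho^i(1-t_i)\le1$. It is therefore optimal to recover the first of these in every pair. The terms in $1-t_j$ cancel, leaving $Q_p(x)=\ell+\kappa\psi(t)$. So $\mathrm{OPT}=\ell$ exactly when the formula is satisfiable. $\square$

### 2.3 Target Values

Each problem $\min_X\Phi_R$ is a linear program. Hence there is a computable integer $\tau=L^{O(1)}$ such that each feasible one has an optimal solution and value with numerators and denominators at most $2^\tau$ in absolute value. We intersect $X$ with $[-2^\tau,2^\tau]^n$, which changes none of these values. For the analysis, we fix an optimal pair $(x^*,R^*)$ of (3) with $x^*$ of this size.

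A *target procedure with budget $j$* receives a rational $V$. It either outputs an $x\in X$ with $Q_j(x)\le V$ or fails, and it may fail only if $V<\mathrm{OPT}$.

**Proposition 2** *With $O(\tau)$ calls to a target procedure with budget $j$, on targets of polynomial size, we can find $x\in X$ and $R\subseteq K$ with $|R|\le j$ and $\Phi_R(x)\le\mathrm{OPT}$.*

*Proof* Bisect $[-2^\tau-1,2^\tau]$. Keep a lower end below $\mathrm{OPT}$ and an upper end at which the procedure succeeds. When the width is at most $2^{-2\tau}$, we have a set $R$ with $|R|\le j$ and $\min_X\Phi_R<\mathrm{OPT}+2^{-2\tau}$. Both optimal values have denominators at most $2^\tau$, so $\min_X\Phi_R\le\mathrm{OPT}$. We solve this linear program. $\square$

## 3 Decomposition algorithm for fixed first-stage dimension

In this section $n$ is fixed and $e\ge1$ is an integer. We construct a target procedure with budget $p+e$. It keeps a guessed subset of $R^*$ and one Benders cut for $G$. Each step either adds many scenarios to the subset or halves a bound on the slack of the cut at $x^*$. Only steps of the first kind require branching.

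### 3.1 Trial points

We first show how to get close to any point of an unknown intersection of polyhedra without leaving that intersection. The idea of describing an intersection approximately by a few of its members is that of the quantitative Helly theorem of Bárány et al. [2].

**Proposition 3** *Let $C_0,\dots,C_m\subseteq\mathbb R^n$ be given as projections of rational linear systems, with $C_0$ bounded, and let $1/\gamma$ be a positive integer. For $S\subseteq K$, write $C_S=C_0\cap\bigcap_{k\in S}C_k$. In time polynomial in the input length and $1/\gamma$, we can compute a set $U\subseteq C_0$ that meets $(1-\gamma)x+\gamma C_S$ for every $S\subseteq K$ and every $x\in C_S$.*

*Proof* Suppose $C_S\ne\emptyset$. For a linear function $\varphi$, order points first by $\varphi$ and then lexicographically. Let $v(\varphi,S)$ be the first point of $C_S$.

The points of $C_0$ that precede $v(\varphi,S)$ form a convex set. This set and the sets $C_k$, $k\in S$, have no common point. By Helly's theorem, some $n+1$ or fewer of them have none. The first set must be among these, so
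$$v(\varphi,S)=v(\varphi,I)\quad\text{for some }I\subseteq S\text{ with }|I|\le n.\tag{5}$$

Let $d=\dim C_S$ and $v_0=v(0,S)$. For $i=1,\dots,d$, compute by a fixed rule a basis of the linear functions that vanish on $v_1-v_0,\dots,v_{i-1}-v_0$. One of these functions is not constant on $C_S$. Call it $\varphi_i$, and choose its sign so that $v_i=v(\varphi_i,S)$ satisfies
$$|\varphi_i(x-v_0)|\le|\varphi_i(v_i-v_0)|\quad\text{for all }x\in C_S.$$
The right-hand side is nonzero, so $v_0,\dots,v_d$ are affinely independent.

Write $x\in C_S$ as $v_0+\sum_it_i(v_i-v_0)$. Applying $\varphi_i$ gives $|t_i|\le1+\sum_{j>i}|t_j|$, and thus $|t_i|\le2^{d-i}$. Round $(1-\gamma)t_i$ up to a multiple $t_i'$ of $\gamma/n$. Then
$$v_0+\sum_it_i'(v_i-v_0)=(1-\gamma)x+\gamma\Big(v_0+\sum_i\alpha_i(v_i-v_0)\Big)$$
with $0\le\alpha_i\le1/n$. The point in parentheses lies in $C_S$.

To construct $U$ without knowing $S$, enumerate $d$, the sets $I$ in (5), the basis functions, their signs, and all multiples $t_i'$ of $\gamma/n$ in $[-2^n,2^n]$. Keep the resulting points that lie in $C_0$. There are $O\big((m+1)^{n(n+1)}\gamma^{-n}\big)$ choices, and each needs a constant number of linear programs. $\square$

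### 3.2 Cuts from the recovery problems

Fix a target $V$, and define the concave function $b(x)=V-G(x)$. The next inequality is where the extra scenario is used.

**Proposition 4** *Let $x\in X$, $|R|<p+e$ and $\beta\ge0$. If $\Phi_R(x)\le V+\beta$, then $Q_{p+e}(x)\le V$ or $b(x)\le m\beta$.*

*Proof* Add to $R$ the scenario with the largest saving outside $R$, if there is one. This lowers the cost by at least $(\Phi_R(x)-G(x))/m$. Hence
$$Q_{p+e}(x)\le\Big(1-\frac1m\Big)\Phi_R(x)+\frac{G(x)}m\le V+\beta-\frac{b(x)}m.\qquad\square$$

Although $\Delta_k$ need not be convex, $G+\Delta_k=\Phi_{K\setminus\{k\}}$ is convex. Thus
$$C_k=\{x\in X:\Delta_k(x)\le b(x)\}=\{x\in X:\Phi_{K\setminus\{k\}}(x)\le V\}$$
is the projection of a linear system of polynomial size. Let $E(x)=\{k\in K:x\notin C_k\}$. For $x\in X$ with $b(x)\ge0$, the definition gives
$$\Phi_R(x)\le V+m\,b(x)\quad\text{whenever }R\supseteq E(x).\tag{6}$$

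For $w\in X$, let $\bar\pi_k$ be an optimal extreme point of the dual of (2) at $w$. Define the affine function
$$a_w(x)=V-mc^\top x-\sum_{k\in K}\bar\pi_k^\top(\bar h_k-\bar T_kx).$$
By linear programming duality,
$$a_w\ge b\ \text{ on }X,\qquad a_w(w)=b(w).\tag{7}$$

The encoding length of $a_w$ has a polynomial bound that does not depend on $w$. If $V\ge\mathrm{OPT}$, then $a_w(x^*)\ge b(x^*)\ge0$. We can therefore compute an integer $\tau_1=L^{O(1)}$ such that, when $V\ge\mathrm{OPT}$,
$$a_w(x^*)\in\{0\}\cup[2^{-\tau_1},2^{\tau_1}]\quad\text{for all }w\in X.\tag{8}$$

Finally, let
$$\gamma=\frac1{4(n+1)m^4}.$$
For a cut $a$ of the above form and $B\ge0$, let $U(a,B)$ be the set given by Proposition 3 for $C_1,\dots,C_m$ and
$$C_0=\{x\in X:b(x)\ge0,\ a(x)\le B\}.$$

### 3.3 Decomposition algorithm for two-stage CCMPR

Algorithm 1 starts with the call $\mathrm{Search}(\emptyset,a_{w_0},2^{\tau_1})$, where $w_0$ is a vertex of $X$. Any output halts the whole algorithm. It fails if the initial call returns without an output.

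---

**Algorithm 1:** Procedure $\mathrm{Search}(D,a,B)$

1. Compute $U(a,B)$. If one of its points $u$ has $Q_{p+e}(u)\le V$, output $u$. If $B=0$, return.
2. Keep only the points with $b(u)\le m^2\gamma B$. Call such a point *light* if $(n+1)\,|E(u)\setminus D|<p+e-|D|$, and *heavy* otherwise.
3. For each heavy $u$ with $|D\cup E(u)|\le p$, call $\mathrm{Search}(D\cup E(u),a,B)$.
4. If there are no light points, return. Otherwise, let $d$ be the dimension of their affine hull. Choose light points $u_0,\dots,u_d$ that span a simplex of maximum $d$-dimensional volume, and let $w$ be its barycenter. If $Q_{p+e}(w)\le V$, output $w$.
5. Call $\mathrm{Search}(D,a_w,B')$, where $B'=B/2$ if $B/2\ge2^{-\tau_1}$, and $B'=0$ otherwise.

---

We say that a call is *consistent* if $D\subseteq R^*$ and $a(x^*)\le B$.

**Proposition 5** *Let $V\ge\mathrm{OPT}$. Unless the algorithm halts with an output, every consistent call makes another consistent call.*

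*Proof* Let $C=C_0\cap\bigcap_{k\notin R^*}C_k$. Since $\Phi_{R^*}(x^*)\le V$ and savings are nonnegative, we have $b(x^*)\ge0$ and $x^*\in C_k$ for all $k\notin R^*$. Consistency then gives $x^*\in C$. By Proposition 3, $U(a,B)$ contains a point
$$u^*=(1-\gamma)x^*+\gamma v,\qquad v\in C.$$
Both $v$ and $u^*$ lie in $C$, so $E(v)$ and $E(u^*)$ are subsets of $R^*$. Also $0\le b(v)\le a(v)\le B$. Inequality (6) at $v$ and convexity give
$$\Phi_{R^*}(u^*)\le V+m\gamma B.\tag{9}$$
If $B=0$, Step 1 therefore produces an output. Otherwise, suppose that it does not. Then Proposition 4 gives $b(u^*)\le m^2\gamma B$, so $u^*$ is kept in Step 2.

If $u^*$ is heavy, then $D\cup E(u^*)\subseteq R^*$, and Step 3 makes a consistent call.

Suppose that $u^*$ is light, and let $R=D\cup E(u_0)\cup\dots\cup E(u_d)$. Since $d\le n$ and each $u_i$ is light, $|R|<p+e$. By (6), $\Phi_R(u_i)\le V+m^3\gamma B$ for every $i$. By convexity the same bound holds at $w$. If Step 4 produces no output, Proposition 4 gives
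$$b(w)\le m^4\gamma B.\tag{10}$$

Write $u^*=\sum_i\alpha_iu_i$ with $\sum_i\alpha_i=1$. Replacing $u_i$ by $u^*$ multiplies the volume of the simplex by $|\alpha_i|$, so $|\alpha_i|\le1$. By (7), $a_w$ is nonnegative on $C_0$, which contains $v$ and all the $u_i$. Hence
$$(1-\gamma)a_w(x^*)\le a_w(u^*)\le\sum_{i=0}^da_w(u_i)=(d+1)\,b(w).$$
With (10), this yields $a_w(x^*)\le2(n+1)m^4\gamma B=B/2$. If $B/2<2^{-\tau_1}$, then (8) forces $a_w(x^*)=0$. In both cases the call in Step 5 is consistent. $\square$

**Theorem 1** *Fix $n$, and assume (A), (B1) and (B2). Given an integer $e\ge1$, we can deterministically find $x\in X$ and $R\subseteq K$ with*
$$|R|\le p+e,\qquad\Phi_R(x)\le\mathrm{OPT}$$
*in time $L^{O(1+\log(1+p/e))}$.*

*Proof* We may assume $e\le m$. We first bound the running time of Algorithm 1. The arguments $D,a,B$ have polynomial size, uniformly over all calls. Each call thus takes polynomial time apart from its recursive calls, and it makes at most $N=L^{O(1)}$ calls in Step 3.

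Consider a chain of nested calls. It contains at most $2\tau_1+1$ calls from Step 5. The quantity $p+e-|D|$ starts at $p+e$ and never falls below $e$. Each call from Step 3 multiplies it by at most $1-1/(n+1)$. The chain therefore contains at most
$$h=\lfloor(n+1)\ln(1+p/e)\rfloor$$
calls from Step 3. The total number of calls is at most
$$\sum_{i=0}^h(2\tau_1+2)^{i+1}N^i=L^{O(1+\log(1+p/e))}.$$

Every output satisfies $Q_{p+e}\le V$. If $V\ge\mathrm{OPT}$, the initial call is consistent by (8). Since the recursion is finite, Proposition 5 forces an output. Algorithm 1 is therefore a target procedure with budget $p+e$, and Proposition 2 completes the proof. $\square$

**Corollary 1** *Fix $n$, and assume (A), (B1) and (B2). A solution of cost at most $\mathrm{OPT}$ can be found*

1. *with $p+1$ recoveries in time $L^{O(\log(2p))}$;*
2. *with $p+\lceil\eta p\rceil$ recoveries in polynomial time, for each fixed $\eta>0$;*
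3. *with $p+1$ recoveries in polynomial time, if $\bar f\equiv0$.*

*Proof* The first two claims are cases of Theorem 1.

For the third, $b$ is affine, so we may take $a=b$. With $e=1$, run only Step 1, for $B=0$ and for each $B=2^i$ with $|i|\le\tau_1$. If $V\ge\mathrm{OPT}$, one of these values satisfies $b(x^*)\le B\le2b(x^*)$. Take $u^*$ as in the proof of Proposition 5. If $B=0$, then (9) gives an output. Otherwise
$$b(u^*)\ge(1-\gamma)b(x^*)\ge B/4>m^2\gamma B,$$
and (9) with Proposition 4 gives $Q_{p+1}(u^*)\le V$. Now apply Proposition 2. $\square$

## 4 Optimality cuts without binary variables

We now let $n$ be part of the input and put $\hat p=2(n+1)p$. The optimality cuts of [11] contain the scenario indicators. We derive cuts in $x$ alone that are valid for every choice of $p$ recoveries.

The construction rescales vectors in the manner of Maronna's scatter estimator [13], Forster's transform [9], and the leverage-reducing weights of Cohen et al. [8]. Forster's transform has also been used to compute approximate centerpoints [6, 7].

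**Proposition 6** *Let $g_1,\dots,g_m\in\mathbb R^{n+1}$. The linear system*
$$2p\,\lambda_kg_k=\sum_{j\in K}A_{jk}g_j,\qquad|A_{jk}|\le\min(\lambda_j,1-\lambda_j),\qquad j,k\in K,\tag{11}$$
*has a solution $(\lambda,A)$ with $\sum_k(1-\lambda_k)\le\hat p$.*

*Proof* Zero vectors can be given weight 1, so assume that there are none. For $t>0$, let $\lambda(t)=\min(1,1/t)$ and $s(t)=\min(\lambda(t),1-\lambda(t))$. Checking the ranges $t\le1$, $1\le t\le2$ and $t\ge2$ shows that $1-\lambda(t)\le t\,s(t)$.

For $\delta>0$, minimize
$$\sum_k\int_0^{t_k}s(t)\,dt-p\log\det M+\frac\delta2\operatorname{tr}M,\qquad t_k=(g_k^\top Mg_k)^{1/2},$$
over positive definite matrices $M$. The first term is nonnegative, and the sum of the other two has compact sublevel sets. So a minimizer exists. With $\lambda_k=\lambda(t_k)$ and $s_k=s(t_k)$, stationarity reads
$$2pM^{-1}=\sum_k\frac{s_k}{t_k}g_kg_k^\top+\delta I.\tag{12}$$
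Multiplying by $M$ and taking traces gives $\sum_k(1-\lambda_k)\le\sum_ks_kt_k\le\hat p$.

For $\xi\ne0$, let $\nu=(\xi^\top M^{-1}\xi)^{1/2}$. By Cauchy–Schwarz, $|g_k^\top\xi|\le t_k\nu$, and so $\lambda_k|g_k^\top\xi|\le\nu$. By (12),
$$\delta\|\xi\|^2\le2p\nu^2\le\nu\sum_js_j|g_j^\top\xi|+\delta\|\xi\|^2.$$
Dividing by $\nu$, we obtain
$$2p\,\lambda_k|g_k^\top\xi|\le\sum_js_j|g_j^\top\xi|+\sqrt{2p\delta}\,\|\xi\|.$$
Let $\delta\to0$ along a sequence on which $\lambda$ converges. The last term disappears, and the remaining sum is the support function of $\sum_j[-s_j,s_j]g_j$. This set therefore contains each $2p\lambda_kg_k$, which is (11). $\square$

Let $\hat x\in X$ and $\Gamma\le Q_{\hat p}(\hat x)$ be rational. Let $\bar\ell_k$ be an affine minorant of $\bar f(\cdot,k)$ that is exact at $\hat x$, obtained from the dual of (2). Define affine functions $g_k$ as follows.

- If (1) is feasible at $\hat x$, let $g_k=\ell_k-\bar\ell_k$, where $\ell_k$ is the corresponding minorant of $f(\cdot,k)$.
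- Otherwise, a dual ray gives an affine function that is positive at $\hat x$ and nonpositive wherever (1) is feasible. Scale it so that $g_k(\hat x)=(\Gamma-G(\hat x))_+$.

In both cases **(B2)** gives
$$f(x,k)\ge\bar\ell_k(x)+t\,g_k(x),\qquad x\in X,\ t\in[0,1].\tag{13}$$
Identify each $g_k$ with its coefficient vector. Find $(\lambda,A)$ as in Proposition 6 by linear programming, and define
$$\Lambda(x)=mc^\top x+\sum_{k\in K}\big(\bar\ell_k(x)+\lambda_kg_k(x)\big).\tag{14}$$

**Theorem 2** *Under (A), (B1) and (B2), the cut (14) satisfies $\Lambda\le Q_p$ on $X$ and $\Lambda(\hat x)\ge\Gamma$.*

*Proof* Fix $x\in X$ and $R$ with $|R|\le p$. Let $\mu=\max_k\lambda_k|g_k(x)|$, and choose $i\in K$ and $\sigma=\pm1$ with $\mu=\sigma\lambda_ig_i(x)$. By (11),
$$2p\mu=\sum_j\sigma A_{ji}g_j(x)\le p\mu+\sum_{j\notin R}\sigma A_{ji}g_j(x).$$
Since $\sum_{k\in R}\lambda_kg_k(x)\le p\mu$, it follows that
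$$\sum_{k\in K}\lambda_kg_k(x)\le\sum_{j\notin R}(\lambda_j+\sigma A_{ji})\,g_j(x).$$
The coefficients on the right lie in $[0,1]$. Thus (13) gives $\Lambda(x)\le\Phi_R(x)$.

Next, let $\hat R$ index the $\min(\hat p,m)$ largest of the nonnegative numbers $g_k(\hat x)$. As $\lambda\in[0,1]^m$ and $\sum_k(1-\lambda_k)\le\hat p$,
$$\Lambda(\hat x)\ge G(\hat x)+\sum_{k\notin\hat R}g_k(\hat x).$$
If some scenario outside $\hat R$ is infeasible at $\hat x$, the right-hand side is at least $\Gamma$ by the scaling. Otherwise it equals $\Phi_{\hat R}(\hat x)\ge Q_{\hat p}(\hat x)\ge\Gamma$. $\square$

*Remark 1* The factor $2(n+1)$ in Theorem 2 is within 2 of the best possible. Let $X$ be a simplex, $c=0$ and $\bar f\equiv0$. Take $p$ scenarios for each of the $n+1$ barycentric coordinates, with that coordinate as their normal cost. Then $Q_p$ vanishes at the vertices, so every affine minorant is nonpositive on $X$. At the barycenter, $Q_j>0$ for all $j<(n+1)p$.

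**Corollary 2** *Under (A), (B1) and (B2), and for arbitrary $n$, a solution with at most $2(n+1)p$ recoveries and cost at most $\mathrm{OPT}$ can be found in deterministic polynomial time.*

*Proof* We give a target procedure with budget $\hat p$. Answer a query $\hat x\notin X$ with a violated constraint of $X$. If $\hat x\in X$ and $Q_{\hat p}(\hat x)\le V$, output $\hat x$. Otherwise, take $\Gamma=\min(Q_{\hat p}(\hat x),V+1)$ and answer with the inequality $\Lambda(x)\le V$.

If $V\ge\mathrm{OPT}$, Theorem 2 shows that each answer separates $\hat x$ from the polytope $\{x^*\}$. Given a strong separation oracle, the ellipsoid method finds a point of a nonempty rational polyhedron of bounded encoding complexity in polynomial time [10, Theorem 6.4.1]. So within that time we either produce an output or obtain $x^*$, which is itself a valid output. We report failure if no valid output has appeared by then. Proposition 2 completes the proof. $\square$

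## 5 Conclusion

For a fixed number of first-stage variables, two-stage CCMPR is NP-hard, but its optimal cost can be matched in quasi-polynomial time with one extra recovery. The time is polynomial when recovery is free or when the number of recoveries may grow by a fixed factor greater than one. In arbitrary dimension, cuts without binary variables give a polynomial algorithm with factor $2(n+1)$.

These are worst-case results, and we have not tested the methods computationally. We do not know whether one extra recovery suffices for polynomial time in fixed dimension with general recovery costs. It would also be useful to test the cuts (14) within the branch-and-cut algorithm of [11].
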